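\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{openproblem}{Open Problem}

\title{Bi-Lipschitz Extensions in Hilbert Space\\ without Extra Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We characterize the bi-Lipschitz maps between subsets of $\ell_2$ that extend to bi-Lipschitz embeddings of $\ell_2$ into itself, and those that extend to bi-Lipschitz homeomorphisms of $\ell_2$. Both criteria ask only for Lipschitz maps, which need not be injective or surjective. The second follows from a general theorem: every Lipschitz homotopy equivalence between open subsets of $\ell_2$, with their quasihyperbolic metrics, is at bounded distance from a bi-Lipschitz homeomorphism. We obtain the following applications.
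\begin{itemize}
\item Every bi-Lipschitz bijection between two compact sets, or between two nets, in $\ell_2$ extends to a bi-Lipschitz homeomorphism of $\ell_2$.
\item Every quasi-isometry of $\ell_2$ is at bounded distance from a bi-Lipschitz homeomorphism. Every uniform homeomorphism of $\ell_2$ is a uniform limit of bi-Lipschitz homeomorphisms.
\end{itemize}
\end{abstract}

\section{Introduction}
In this paper, we study when a bi-Lipschitz map can be extended without enlarging its target. Recall that a map is \emph{$L$-bi-Lipschitz} if it changes every distance by a factor between $1/L$ and $L$. Throughout, $H$ denotes the real Hilbert space $\ell_2$. By the Kirszbraun theorem, a Lipschitz map from any subset of $H$ to $H$ extends to the whole space with the same Lipschitz constant. For bi-Lipschitz maps, the corresponding statement fails even on the line.

\paragraph{Outer and proper extensions.}
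Mahabadi, Makarychev, Makarychev, and Razenshteyn~\cite{MMMR18} showed that all obstructions disappear if the extension may use new coordinates. A map with distortion $D$ from a subset of $\R^n$ to $\R^m$ has an \emph{outer} extension $\R^n\to\R^{m+n}$ with distortion at most $3D$. Their proof also works in $H$, where it gives a map to $H\oplus H$. Since $H\oplus H$ is isometric to $H$, one might expect the new coordinates to be unnecessary there. But an isometry of a hyperplane onto $H$ has no injective extension with values in $H$. This leads to the following question.
\begin{quote}
Which bi-Lipschitz maps from a subset of $H$ to $H$ extend to bi-Lipschitz embeddings of $H$ into itself? Which extend to bi-Lipschitz homeomorphisms of $H$?
\end{quote}
A bi-Lipschitz extension of $f:A\to H$ keeps points that are far from $A$ far from $f(A)$. We give this necessary condition a name.

\begin{definition}[Terminal extension]
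Let $A\subset H$ be closed and non-empty, and let $f:A\to H$ be bi-Lipschitz. An \emph{$L$-terminal extension} of $f$ is an $L$-Lipschitz extension $F:H\to H$ such that
\[
\dist(F(x),f(A))\ge \dist(x,A)/L\qquad\text{for all }x\in H.
\]
A terminal extension $h$ of the identity map $\id_A$ is \emph{$L$-deformable} if there are $L$-terminal extensions $h_t$ of $\id_A$, $t\in[0,1]$, with $h_0=\id_H$, $h_1=h$, and $\|h_t(x)-h_s(x)\|\le L|t-s|\dist(x,A)$.
\end{definition}
We omit $L$ when its value is irrelevant. A terminal extension is a Lipschitz terminal embedding in the sense of Elkin, Filtser, and Neiman~\cite{EFN17}, with $A$ as the set of terminals. It may collapse $H\setminus A$ badly. For example, if $A=\{0\}$ and $e$ is a unit vector, then $x\mapsto\|x\|e$ is a terminal extension of $\id_A$.

\subsection{Results}
\paragraph{Extension criteria.}
We answer both questions, with no assumption on the closed set $A$.

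\begin{theorem}\label{thm:embedding}
A bi-Lipschitz map $f:A\to H$ extends to a bi-Lipschitz embedding $H\to H$ if and only if it has a terminal extension. If $f$ is $L$-bi-Lipschitz and has an $L$-terminal extension, then it has an $O(L^3)$-bi-Lipschitz extension.
\end{theorem}

\begin{theorem}\label{thm:homeo}
A bi-Lipschitz map $f:A\to H$ extends to a bi-Lipschitz homeomorphism of $H$ if and only if $f$ and $f^{-1}$ have terminal extensions $F$ and $G$ such that $GF$ and $FG$ are deformable. The bi-Lipschitz constant of the homeomorphism depends only on the constants in these hypotheses.
\end{theorem}

Deformability cannot be dropped. Let $f$ be an isometry of a hyperplane onto a subspace of infinite codimension. Both $f$ and $f^{-1}$ have terminal extensions, yet only one of the two subspaces has a connected complement.

\paragraph{Homotopy equivalences.}
Theorem~\ref{thm:homeo} follows from a result about open sets, which is the main theorem of the paper. A \emph{gauged open set} is a set $U=\{\rho>0\}$, where $\rho:H\to[0,\infty)$ is $1$-Lipschitz. We give it the length metric $d_U$ with length element $\|dx\|/\rho(x)$. The gauge $\rho\equiv1$ gives $H$ itself, and $\rho=\dist(\cdot,A)$ gives the quasihyperbolic metric on $H\setminus A$. A map $h:U\to U$ is \emph{$(L,\lambda)$-homotopic to the identity} if there are $L$-Lipschitz maps $h_t:U\to U$ with $h_0=\id$, $h_1=h$, and $d_U(h_tx,h_sx)\le\lambda|t-s|$.

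\begin{theorem}\label{thm:main}
Let $U,V$ be gauged open sets and $\lambda>0$. Let $F:U\to V$ and $G:V\to U$ be $L$-Lipschitz maps such that $GF$ and $FG$ are $(L,\lambda)$-homotopic to the identity. Then there is a bi-Lipschitz homeomorphism $\hat f$ of $U$ onto $V$ with
\[
d_V(\hat f(x),F(x))\le C\bigl(\lambda+\omega_F(\lambda)\bigr)\qquad\text{for all }x\in U.
\]
Here $C$ is an absolute constant and $\omega_F(\lambda)=\sup\{d_V(Fx,Fx'):d_U(x,x')\le\lambda\}\le L\lambda$. The bi-Lipschitz constant of $\hat f$ depends only on $L$ and $\lambda$.
\end{theorem}

\begin{openproblem}
In which infinite-dimensional Banach spaces does Theorem~\ref{thm:main} hold?
\end{openproblem}

\paragraph{Applications.}
A set is \emph{boundedly compact} if it meets every closed ball in a compact set. Compact sets and closed doubling sets are examples. A \emph{net} is a set that is $\delta$-separated for some $\delta>0$ and is within bounded distance of every point of $H$.

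\begin{theorem}\label{thm:sets}
Let $f:A\to H$ be $L$-bi-Lipschitz.
\begin{itemize}
\item If $A$ is boundedly compact, then $f$ extends to a $C(L)$-bi-Lipschitz homeomorphism of $H$.
\item If $A$ is a net, then $f$ extends to a bi-Lipschitz embedding $H\to H$. If $f(A)$ is also a net, then $f$ extends to a bi-Lipschitz homeomorphism of $H$.
\end{itemize}
\end{theorem}

A \emph{quasi-isometry} of $H$ is a self-map that is bi-Lipschitz up to an additive constant and whose image is within bounded distance of every point. A \emph{uniform homeomorphism} is a uniformly continuous bijection with a uniformly continuous inverse.

\begin{theorem}\label{thm:approx}
Every quasi-isometry of $H$ is at bounded distance from a bi-Lipschitz homeomorphism of $H$. Every uniform homeomorphism of $H$ is a uniform limit of bi-Lipschitz homeomorphisms of $H$.
\end{theorem}

\paragraph{Prior Work.}
Outer extensions with a quadratic loss in distortion were found by Alestalo and V\"ais\"al\"a~\cite{AV97}. In Hilbert space, Azagra, Le Gruyer, and Mudarra~\cite{ALM21} obtained extensions without new coordinates for strongly bi-Lipschitz maps, which satisfy an additional monotonicity condition.

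The extension problem for nets in $\R^n$ was posed in~\cite{ATV03}. It was solved in the plane by Dymond and Kalu\v{z}a~\cite{DK26}, and a solution for every $n\ge2$ appears in~\cite[Section~14]{Alex26}. Sullivan~\cite{Sul79} approximated homeomorphisms of $\R^n$, $n\ne4$, by locally bi-Lipschitz ones. These arguments are finite-dimensional.

Our theorems are Lipschitz counterparts of basic results of infinite-dimensional topology. These are the homeomorphism extension theorems of Klee~\cite{Kle55} and Anderson~\cite{And67}, the homotopy classification of Hilbert manifolds~\cite{BK69,Hen70}, and its controlled version~\cite{Fer77}. The classical proofs give no Lipschitz bounds. We borrow three ideas from topology: Klee's shearing trick, Mazur's alternating tubular neighborhoods~\cite{Maz61}, and the infinite cancellation used for invertible cobordisms~\cite{Sta65}.

One of our tools, Theorem~\ref{thm:absorb}, implies that $H$ is bi-Lipschitz homeomorphic to a closed half-space. Ives~\cite{Ive10} showed that this is equivalent to the existence of a bi-Lipschitz homeomorphism between the ball and the sphere of $H$. Such a homeomorphism has been proposed by Hamad, as reported in~\cite{Ball26}, which treats $c_0$ and $\ell_p$ for $p\neq2$. We do not claim this consequence as new, and we do not use these results.

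\paragraph{Roadmap.}
Section~\ref{sec:tubes} gives a condition under which two spaces become bi-Lipschitz homeomorphic after multiplication by a sphere. Section~\ref{sec:absorb} shows that gauged open sets absorb the sphere and proves Theorem~\ref{thm:embedding}. Section~\ref{sec:main} combines these facts to prove Theorems~\ref{thm:main} and~\ref{thm:homeo}. The applications are in Section~\ref{sec:applications}.

\subsection{Preliminaries}
Let $B$ and $S$ be the closed unit ball and the unit sphere of $H$, and fix $e\in S$. Products of metric spaces carry the sum metric. The spaces on which we construct maps are length spaces, up to an absolute factor in the metric; distinct components are at infinite distance. ``Locally Lipschitz'' always means \emph{with the same constant at every point}. On such spaces, a locally Lipschitz map is Lipschitz.

In a gauged open set, integration along paths gives
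\begin{equation}\label{eq:gauge}
\begin{aligned}
d_U(x,x')\le T&\ \Longrightarrow\ \rho(x')\le \exp(T)\rho(x)\ \text{ and }\ \|x-x'\|\le(\exp(T)-1)\rho(x),\\
\|x-x'\|\le\theta\rho(x),\ \theta\le\tfrac12&\ \Longrightarrow\ x'\in U\ \text{ and }\ d_U(x,x')\le2\theta .
\end{aligned}
\end{equation}
We use two known theorems.

\begin{theorem}[Kirszbraun~\cite{Kir34}, Valentine~\cite{Val45}]
Every $L$-Lipschitz map from a subset of $H$ to $H$ has an $L$-Lipschitz extension to $H$.
\end{theorem}

\begin{theorem}[Nowak~\cite{Now79}, Benyamini and Sternfeld~\cite{BS83}]
There is a Lipschitz retraction $\sigma$ of $B$ onto $S$.
\end{theorem}
We extend $\sigma$ to $H$ by setting $\sigma(y)=y/\|y\|$ outside $B$.

\begin{lemma}\label{lem:rotation}
There are orthogonal operators $O_{s,\theta}$ on $H$, Lipschitz in $(s,\theta)\in S\times[0,1]$ for the operator norm, such that $O_{s,0}=\id$ and $O_{s,1}e=s$.
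\end{lemma}
\begin{proof}
Let $p_i=\sigma(e+\frac{i\theta}{n}(s-e))$ for $0\le i\le n$, where $n$ is a constant so large that $\|p_i-p_{i-1}\|\le1$. The reflection in $p_{i-1}^\perp$, followed by the reflection in $(p_{i-1}+p_i)^\perp$, sends $p_{i-1}$ to $p_i$. This operator is Lipschitz in $(s,\theta)$ and is the identity if $p_{i-1}=p_i$. Compose these $n$ operators.
\end{proof}

\section{Interlaced tubes}\label{sec:tubes}
In this section, we compare two spaces that have alternately nested tubular neighborhoods in a third space.

\begin{definition}[Tube]
A \emph{tube} of radius $R$ over $M$ in a space $Y$ is a locally bi-Lipschitz homeomorphism $\tau$ of $M\times\{y\in H:\|y\|<R\}$ onto an open subset of $Y$, such that $M_r=\tau(M\times rB)$ is closed in $Y$ for every $r<R$. The \emph{fiber} over $x\in M$ is the image of $\tau(x,\cdot)$. Tubes over $M$ and $N$, of radii $R$ and $R'$, are \emph{interlaced} if
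\[
M_{a_1}\subset N_{b_1},\qquad N_{b_2}\subset M_{a_2},\qquad M_{a_3}\subset N_{b_3}
\]
for some $0<a_1<a_2<a_3<R$ and $0<b_1<b_2<b_3<R'$.
\end{definition}
For $r<R$, the \emph{radial function truncated at $r$} equals $\|y\|$ at $\tau(x,y)\in M_r$ and equals $r$ outside $M_r$. It is Lipschitz on $Y$, since it is locally Lipschitz on the tube and constant on the open set $Y\setminus M_r$.

\begin{lemma}\label{lem:tubes}
Suppose that $Y$ contains interlaced tubes over $M$ and $N$. Then there is a bi-Lipschitz bijection $\Gamma:M\times B\to N\times B$ that maps $M\times S$ onto $N\times S$. Its constant depends only on the radii and the constants of the tubes. If $\Gamma(x,b)=(v,b')$, then the fibers over $x$ and $v$ are joined by a chain of at most $n_0$ fibers, each meeting the next, where $n_0$ is an absolute constant.
\end{lemma}

\noindent\textit{Informal overview.} We regard a subset of $Y\times P$ as a landscape over a parameter space $P$. On a plain of $M$-tubes, we create a tower of $N$-tubes together with a second object that cancels it. We do this at infinitely many sites, shift the towers by one site, and cancel again. One tower remains, and we widen it until it covers the plain. Since $P$ is infinite-dimensional, the sites can all have the same size and still fit in a bounded set.

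\begin{proof}
Reparametrize the radii piecewise linearly so that both tubes have radius $6$, $(a_1,a_2,a_3)=(\frac54,\frac{11}4,\frac{13}4)$, and $(b_1,b_2,b_3)=(\frac74,\frac94,\frac{15}4)$. Let $p_1=p_3$ be the radial function of the first tube and $p_2=p_4$ that of the second, both truncated at $5$. Put $Y_0=\emptyset$ and $Y_j=\{p_j\le j\}$ for $1\le j\le4$. Then
\begin{equation}\label{eq:nested}
\{p_j\le j+\tfrac14\}\subset\{p_{j+1}\le j+\tfrac34\}\qquad(j=1,2,3).
\end{equation}

\medskip\noindent\textbf{Step 1: moves.}
Let $P$ be a Hilbert space. A \emph{profile} is a bi-Lipschitz homeomorphism $g=(g_1,g_2)$ of $[0,5]\times P$ that maps each slice $\{r\}\times P$ with $r\le\frac14$ or $r\ge\frac92$ onto itself. A profile and one of the tubes, $\tau$, with radial function $p$, define a \emph{move} of $Y\times P$:
\[
(\xi,z)\mapsto(\xi',g_2(r,z)),\qquad r=p(\xi),\qquad
\xi'=\begin{cases}\tau\bigl(x,\,g_1(r,z)\,y/r\bigr)&\text{if }\xi=\tau(x,y)\text{ and }\frac14<r<\frac92,\\ \xi&\text{otherwise.}\end{cases}
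\]
A move is locally Lipschitz, and its inverse is the move defined by $g^{-1}$. So it is a bi-Lipschitz homeomorphism. It acts on $(p(\xi),z)$ as $g$ does, and it changes $\xi$ only within a fiber.

We obtain profiles from the following elementary fact. A piecewise linear (PL) homeomorphism of the boundary of a polygon extends to the polygon so as to carry one given PL crosscut to another, provided that it matches their endpoints.

\medskip\noindent\textbf{Step 2: words.}
Take $P=\R$, with coordinate $s$. A word $i_1\dots i_n$ in the letters $0,\dots,4$, with break points $s_1<\dots<s_{n-1}$, denotes the set $\bigcup_kY_{i_k}\times[s_{k-1},s_k]\subset Y\times\R$, where the first and last intervals are unbounded. A PL homeomorphism of $\R$ puts the break points wherever we like. The following substitutions, and hence their inverses, are realized by moves.

(V) \emph{Replace $i$ by $iji$, where $i,j\ge1$ and $|i-j|=2$.} Here $p_i=p_j$. Take an interval $I$ inside that of the letter $i$. Use a PL profile supported in $[\min(i,j)-\frac14,\max(i,j)+\frac14]\times I$ that turns the segment $r=i$ into a rectangular bump or dent reaching $r=j$.

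(H) \emph{Replace $ik$ by $ijk$, where $j$ lies strictly between $i$ and $k$.} By symmetry, assume $i<k$. Suppose that the break point is $s'$ and that $j$ is to occupy $[s',s'']$. Let $I$ be a slightly larger interval, and let $g_0$ be a PL homeomorphism of $\R$ supported in $I$ with $g_0(s')=s''$. We use the tube of $p_j$. The profile is the identity for $r\le j-\frac14$ and for $s\notin I$, and it is $(r,g_0(s))$ for $r\ge j+\frac14$. On the remaining rectangle, it carries $\{s\ge s'\}$ onto $\{s\ge s''\}\cup\{r\le j,\ s\ge s'\}$. This has the required effect because, by~\eqref{eq:nested}, $Y_i\subset\{p_j\le j-\frac14\}$ and $\{p_j\le j+\frac14\}\subset Y_k$.

Now apply the substitutions
\begin{equation}\label{eq:words}
\begin{aligned}
1&\to131\to1231\to124231\to1243231\to124313231\\
&\to12413231\to124213231\to1213231 .
\end{aligned}
\end{equation}
We take all the moves to be supported in $|s|\le5$. In the last word, we let the first $2$ occupy $[-4,-2]$ and the following $1$ occupy $[-2,2]$. Thus the moves carry $Y_1\times\R$ onto
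\[
\Sigma=(Y_1\times\R)\cup(Y_2\times[-4,-2])\cup\Sigma^+,\qquad\text{where }\Sigma^+\subset Y\times[2,5].
\]

Each profile $g$ used in~\eqref{eq:words} can be turned off gradually by Alexander's trick. Indeed, there is a rectangle $[r_1,r_2]\times I$ such that $g-\id$ vanishes for $s\notin I$, and for $r\notin[r_1,r_2]$ it is parallel to the $s$-axis and locally independent of $r$. Extend $g$ to the plane accordingly. Let $g^\theta$ be its conjugate by the homothety with ratio $\theta\in(0,1]$ about the center of the rectangle, and let $g^0=\id$. The map $(\theta,r,s)\mapsto(\theta,g^\theta(r,s))$ is a PL homeomorphism with finitely many pieces, so it is bi-Lipschitz. We have $r_1\ge\frac34$ for the first tube and $r_1\ge\frac74$ for the second. Hence the move of every $g^\theta$ preserves $Y_*\times\R$, where $Y_*=\{p_1\le\frac12\}$.

\medskip\noindent\textbf{Step 3: infinitely many sites.}
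Now take $P=\R\times\ell_2(\mathbb Z;\mathbb C)$, regarded as a real space with coordinates $(s,z)$. Let $(e_n)$ be the standard basis, $c_n=10e_n$, and $D_n=\{\|z-c_n\|\le1\}$. Put
\[
K'=[-4,-2]\times D_0,\qquad K=[-33,27]\times\{\|z-c_0\|\le30\},
\]
so $K$ is the $30$-fold dilation of $K'$ about its center. Let $d=\dist(z,\{c_n:n\ge1\})$. We construct a composition $\Theta$ of moves, supported in $\{d\le3\}$, that carries $Y_1\times K$ onto
\[
X=(Y_1\times K)\cup\bigcup_{n\ge1}\bigl((Y_2\times[-4,-2])\cup\Sigma^+\bigr)\times D_n .
\]

First, dig a moat around each site. Choose a PL homeomorphism of the $(r,d)$-plane that is supported in $[\frac14,\frac54]\times[\frac12,3]$, fixes $\{r\ge1,\ d\le1\}$ pointwise, and maps $\{r\le1\}$ onto $\{r\le1\}\setminus\bigl((\frac12,1]\times(1,2)\bigr)$. Let it act on $z$ radially about the nearest center $c_n$, $n\ge1$, leaving $s$ fixed. With the first tube, this gives a move $\Pi$.

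Within the bounds of $K$, the sets $\Pi(Y_1\times K)$ and $\Pi(X)$ have the same sections over every $z$ with $d>1$. These are $Y_*\times\R$ for $1<d<2$ and $Y_1\times\R$ for $d\ge2$. For $d\le1$, their sections are $Y_1\times\R$ and $\Sigma$, respectively. Perform the moves of~\eqref{eq:words} with the profiles $(r,s,z)\mapsto(g^{\theta}(r,s),z)$, where $\theta=\min(1,(2-d)_+)$. They carry $\Pi(Y_1\times K)$ onto $\Pi(X)$. Finally, apply $\Pi^{-1}$. This defines $\Theta$.

\medskip\noindent\textbf{Step 4: the shift.}
By the spectral theorem, the shift $e_n\mapsto e_{n-1}$ equals $\exp(iT)$ for a bounded self-adjoint operator $T$. Consider the map
\[
(s,z)\mapsto\bigl(s,\exp(i\vartheta(s,\|z\|)T)z\bigr),
\]
where $\vartheta$ is a Lipschitz function that equals $1$ if $s\le-1$ and $\|z\|\le11$, and equals $0$ if $s\ge1$ or $\|z\|\ge20$. This is a bi-Lipschitz homeomorphism of $P$ that preserves $K$. It carries $X$ onto $X\cup(Y_2\times K')$. Applying $\Theta^{-1}$, we get $(Y_1\times K)\cup(Y_2\times K')$.

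With the Minkowski functional of $K'$ about its center as the variable, this set is the word $210$ with break points $1$ and $30$. The inverse of (H), acting radially, turns it into $Y_2\times K$.

We have found a bi-Lipschitz homeomorphism of $Y\times P$ that carries $Y_1\times K$ onto $Y_2\times K$, and therefore frontier onto frontier. In tube coordinates, these sets are $M\times(B\times K)$ and $N\times(2B\times K)$. Their frontiers are $M\times\partial(B\times K)$ and $N\times\partial(2B\times K)$. A radial map and a linear isometry identify each of the two bounded convex bodies with $B$ and its boundary with $S$. This gives $\Gamma$. We used an absolute number of moves, which proves the statement about fibers.
\end{proof}

\begin{corollary}\label{cor:ball}
There is a bi-Lipschitz bijection $\psi:B\times S\to B$ with $\psi(S\times S)=S$.
\end{corollary}
\begin{proof}
Let $Y=S\times H$. The map $(s,y)\mapsto(O_{\sigma(s+y),1}^{-1}s,\ s+y)$ is a bi-Lipschitz homeomorphism of $Y$. Restricted to $\|y\|<7$, it is a tube over $N=S$ with $N_0=\{e\}\times S$.

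Let $M$ be a point. Stereographic projection identifies the hemisphere centered at $e$ with a unit ball; let $C_r$ be the cap corresponding to the ball of radius $r$. A radial map then gives a tube of radius $1$ over $M$ with $M_r=C_r\times\{\|y-e\|\le4r\}$. Its center $(e,e)$ lies in $N_0$, and $N_0\subset M_{1/2}$. So for small $\eps$, and then small $\gamma$, we have $M_\gamma\subset N_\eps$, $N_{2\eps}\subset M_{3/4}$, and $M_{7/8}\subset N_6$. Apply Lemma~\ref{lem:tubes}.
\end{proof}

\section{Absorbing the extra dimensions}\label{sec:absorb}
In this section, we show that the direction of a vector $y$ can be stored in a vector $x$ while moving $x$ by only $O(\|y\|)$. We then deduce Theorem~\ref{thm:embedding}.

\begin{theorem}\label{thm:absorb}
There is a map $J:H\times H\to H$ with $J(x,0)=x$ such that $(x,y)\mapsto(J(x,y),\|y\|)$ is a bi-Lipschitz bijection of $H\times H$ onto $H\times[0,\infty)$.
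\end{theorem}

\noindent\textit{Informal overview.} We view $x$ as a function on $[0,1]$ and write $y=ts$ with $s\in S$. From an initial part of $x$ of norm at most $t$, we read off a vector $a(x)\in B$. Changing this part lets us rotate $a(x)$, and also translate it when it is small. These two operations suffice to replace $a(x)$ by a vector that encodes the pair $(a(x),s)$, as in Corollary~\ref{cor:ball}.

\subsection{Proof of Theorem~\ref{thm:absorb}}
Identify the first factor with $L_2([0,1];H)$. For $x$ in this space and $t>0$, define
\[
\mu(r)=\sqrt{1+\|x(r)\|^2/t^2},\qquad m(r)=\int_0^r\mu^2,\qquad u(r)=\frac{x(r)}{t\mu(r)} .
\]
Then $\|u(r)\|\le1$, and $m$ increases strictly from $0$ to $m(1)\ge1$. We also use $m$ as a variable of integration, with $dm=\mu^2\,dr$. Let $\chi(m)=(1-m)_+^2$, and put
\[
\alpha(r)=\frac1t\int_0^r\chi(m)\mu x,\qquad a(x)=\alpha(1)=\int_0^1\chi u\,dm\in B .
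\]
We suppress the dependence on $t$. All our constructions commute with the scaling $(x,t)\mapsto(cx,ct)$, so it suffices to prove Lipschitz bounds for $t\in[1,2]$. In this proof, ``Lipschitz'' means jointly Lipschitz in all variables, including $t\in[1,2]$.

\begin{claim}\label{cl:window}
Let $\phi$ be a Lipschitz function on $[0,\infty)$ that vanishes on $[3,\infty)$. Then $\phi(m)\in L_\infty$, $\phi(m)\mu\in L_2$, and $\phi(m)x\in L_2$ are bounded Lipschitz functions of $(x,t)$.
\end{claim}
\begin{proof}
The number $t\sqrt{m(r)}$ is the $L_2$-norm of $(t,x(\cdot))$ on $[0,r]$, so it is $1$-Lipschitz in $(x,t)$. The function $(n,t)\mapsto\phi(n^2/t^2)$ is Lipschitz. This proves the first assertion.

Given $(x,t)$ and $(x',t')$, the sets $I=\{m\le3\}$ and $I'=\{m'\le3\}$ are initial intervals, so we may assume $I'\subset I$. Then
\[
\phi(m)x-\phi(m')x'=(\phi(m)-\phi(m'))\,x1_I+\phi(m')(x-x'),\qquad\|x1_I\|^2\le3t^2 .
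\]
This proves the third assertion. The same argument applies to $t\mu$, which is a $1$-Lipschitz $L_2$-valued function of $(x,t)$, and gives the second.
\end{proof}

Fix a Lipschitz function $\theta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Since $\chi(m)\mu x=(\chi(m)\mu)(\theta(m)x)$, Claim~\ref{cl:window} shows that $\alpha\in L_\infty$ and $a$ are bounded and Lipschitz.

\begin{claim}\label{cl:derivative}
For $c\in H$, the derivative of $a$ at $x$ in the direction $t\chi(m)\mu c$ is $D_xc$, where $D_x$ is a linear operator. It is a bounded Lipschitz function of $(x,t)$, and
\[
\ip{D_xc}{c}\ge\bigl(\tfrac15-2\|a(x)\|\bigr)\|c\|^2 .
\]
\end{claim}
\begin{proof}
The function $\chi$ is $C^1$, and $\mu(r)$ is a smooth function of $x(r)$ with bounded gradient. So we may differentiate under the integral sign. In the given direction, the derivative of $\mu$ is $\chi\mu\ip uc$ and that of $m$ is $2\ip\alpha c$. Therefore
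\[
D_xc=\int_0^1\Bigl(\chi^2c+\chi^2\ip uc u+2\chi'\ip\alpha c u\Bigr)\,dm .
\]
The first term is $c/5$. The other two are $t^{-2}\int\ip{\chi x}c\chi x\,dr$ and $2t^{-1}\int\ip\alpha c(\chi'\mu)(\theta x)\,dr$. By Claim~\ref{cl:window}, they define bounded Lipschitz operator-valued functions.

The second term is positive semidefinite. For the third, let $g=\ip uc$, and let $\ell=-\chi'/\chi=2/(1-m)$ on $[0,1)$. Since $\ip{\alpha}c=\ip ac-\int_m^1\chi g$, we have
\[
2\int_0^1\chi'g\ip\alpha c\,dm=2\ip ac\int_0^1\chi'g\,dm+\int_0^1\!\!\int_0^1\ell(\min(m,n))\,(\chi g)(m)\,(\chi g)(n)\,dm\,dn .
\]
The first summand is at least $-2\|a\|\|c\|^2$. The double integral converges absolutely and equals
\[
\ell(0)\Bigl(\int_0^1\chi g\Bigr)^2+\int_0^1\ell'(v)\Bigl(\int_v^1\chi g\Bigr)^2dv\ \ge\ 0 .\qedhere
\]
\end{proof}

\noindent\textbf{Translations.}
Let $\delta=1/50$. Let $\zeta$ be a Lipschitz function that equals $1$ on $[0,\delta]$ and $0$ on $[2\delta,\infty)$. If $\|a(x)\|<1/20$, then $D_x$ is invertible and $\|D_x^{-1}\|\le10$, by Claim~\ref{cl:derivative}. So for $c\in B$, the vector field
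\[
x\mapsto\zeta(\|a(x)\|)\,t\chi(m)\mu\,D_x^{-1}c
\]
is bounded and Lipschitz in $(x,t,c)$. Its time-one map $T_c$ is Lipschitz in $(x,t,c)$, moves points by $O(t)$, and has inverse $T_{-c}$. Since $a$ is Lipschitz, its derivative along the flow is the directional derivative $\zeta(\|a\|)c$. Hence, if $b$ and $b+c$ lie in $\delta B$, then $T_c$ maps $a^{-1}(b)$ onto $a^{-1}(b+c)$.

\medskip\noindent\textbf{Rotations.}
For $s\in S$, let $(R_sx)(r)=O_{s,\theta(m(r))}\,x(r)$, with $O$ from Lemma~\ref{lem:rotation}. This map does not change $\mu$ or $m$. Thus its inverse is given by the same formula with $O^{-1}$, and $a(R_sx)=O_{s,1}a(x)$. If $\phi$ is as in Claim~\ref{cl:window} and equals $1$ on $[0,2]$, then $R_s^{\pm1}x-x=(O^{\pm1}_{s,\theta(m)}-\id)\phi(m)x$. So $R_s^{\pm1}$ are Lipschitz in $(x,t,s)$ and move points by $O(t)$.

\medskip\noindent\textbf{The map $J$.}
For $b\in B$, put
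\[
n(b)=\max(\|b\|,\delta),\qquad\kappa(b)=n(b)\,\sigma(b/\delta),\qquad Q_b=T_{b-\kappa(b)}\circ R_{\sigma(b/\delta)} .
\]
Either $\kappa(b)=b$, or both $b$ and $\kappa(b)$ lie in $\delta B$. In both cases, $Q_b$ maps $a^{-1}(n(b)e)$ onto $a^{-1}(b)$. By Corollary~\ref{cor:ball}, the map $\Psi(b,s)=n(b)\,\psi(b/n(b),s)$ is a bi-Lipschitz bijection $B\times S\to B$, and $n(\Psi(b,s))=n(b)$. Define $J(x,0)=x$ and
\[
J(x,ts)=Q_{b'}Q_b^{-1}x,\qquad\text{where }b=a(x)\text{ and }b'=\Psi(b,s).
\]
The point $x'=J(x,ts)$ satisfies $a(x')=b'$. So for each $t>0$, the map $(x,s)\mapsto x'$ is a bijection. Its inverse is given by $b'=a(x')$, $(b,s)=\Psi^{-1}(b')$, and $x=Q_bQ_{b'}^{-1}x'$.

Both formulas are Lipschitz for $t\in[1,2]$. By scaling, the map $(x,y)\mapsto(J(x,y),\|y\|)$ and its inverse are locally Lipschitz where $t>0$. They are continuous at $t=0$ because $\|x'-x\|=O(t)$. A segment either lies in $\{t=0\}$ or meets this set at most once. Hence both maps are Lipschitz.\qed

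\subsection{Consequences}
Let $J^*:H\times[0,\infty)\to H\times H$ be the inverse of the map in Theorem~\ref{thm:absorb}, and let $L_0\ge1$ be a Lipschitz constant for both $J$ and $J^*$.

\begin{corollary}\label{cor:stable}
Let $U$ be a gauged open set and $\lambda>0$. There is a bi-Lipschitz bijection $\Lambda_U:U\to U\times S$ whose first component is within distance $\lambda$ of the identity. Its constant depends only on $\lambda$.
\end{corollary}
\begin{proof}
Let $\eta=\min(1,\lambda)/(4L_0)$. For $x'\in U$, let $(x,y)=J^*(x',\eta\rho(x'))$ and $\Lambda_U(x')=(x,y/\|y\|)$. We have $\|y\|=\eta\rho(x')$ and $\|x-x'\|\le L_0\eta\rho(x')$. So $d_U(x,x')\le\lambda$ by~\eqref{eq:gauge}, and $\Lambda_U$ is locally Lipschitz.

Given $(x,s)\in U\times S$, the map $t\mapsto\eta\rho(J(x,ts))$ is a $\frac14$-contraction of $[0,\infty)$. Its fixed point $t$ lies in $(0,2\eta\rho(x)]$, and $J(x,ts)$ is the unique preimage of $(x,s)$. If $\tilde t$ is the fixed point for $(\tilde x,\tilde s)$, then $|t-\tilde t|\le\|x-\tilde x\|+t\|s-\tilde s\|$. So the two preimages are at Euclidean distance $O(\|x-\tilde x\|+\rho(x)\|s-\tilde s\|)$. Thus $\Lambda_U^{-1}$ is locally Lipschitz.
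\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embedding}]
A bi-Lipschitz extension is a terminal extension. Conversely, let $F$ be an $L$-terminal extension of $f$, and let $\rho'=\dist(\cdot,f(A))$. A radial rescaling followed by a linear isometry gives a bi-Lipschitz map $\iota:H\times\R\to H$ with $\|\iota(h,k)\|=\|h\|+|k|$. Choose an absolute constant $\eta\in(0,1)$ so that $w(v,h,k)=\eta\rho'(J(v,\iota(h,k)))$ is $\frac12$-Lipschitz. On the set
\[
W=\{(v,y):\|y\|=\eta\rho'(J(v,y))\},
\]
$\|y\|$ is a Lipschitz function of $J(v,y)$. Therefore $J$ is bi-Lipschitz on $W$.

We start from a rescaled form of the outer extension in~\cite{MMMR18}. Let $G$ be a Kirszbraun extension of $f^{-1}$, and let $h(x)=c(x-GFx)$, where $c=\eta/(2L(1+L^2))$. Since $h$ vanishes on $A$,
\[
\|h(x)\|\le c(1+L^2)\dist(x,A)\le\eta\rho'(Fx)/2 .
\]
Let $k(x)$ be the fixed point of the contraction $k\mapsto\bigl(w(Fx,h(x),k)-\|h(x)\|\bigr)_+$. The function $k$ is $O(L)$-Lipschitz and vanishes on $A$. We have $w(Fx,h(x),0)\ge\eta\rho'(Fx)-\|h(x)\|/2\ge\|h(x)\|$, so the fixed point equation also holds without the positive part. That is, $(Fx,\iota(h(x),k(x)))\in W$.

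The map $f'(x)=J(Fx,\iota(h(x),k(x)))$ is an $O(L)$-Lipschitz extension of $f$. Both $Fx$ and $h(x)$ are $O(1)$-Lipschitz functions of $f'(x)$. Hence $x=GFx+h(x)/c$ is an $O(L^3)$-Lipschitz function of $f'(x)$.
\end{proof}

\section{From homotopy equivalences to homeomorphisms}\label{sec:main}
In this section, we prove Theorems~\ref{thm:main} and~\ref{thm:homeo}. By Lemma~\ref{lem:tubes} and Corollary~\ref{cor:stable}, it remains to construct interlaced tubes over $U$ and $V$.

\subsection{Pushing along a homotopy}
A homotopy becomes a family of embeddings if we record its displacement in extra coordinates, as in an outer extension. The next lemma extends that family to a motion of the surrounding space.

\begin{lemma}\label{lem:push}
Let $h:U\to U$ be $(L,\lambda)$-homotopic to the identity. Let $E$ be a Hilbert space, let $k:U\to E$ be Lipschitz with $\|k\|\le r$, and let $0<\eps\le r/2$. Then there is a bi-Lipschitz homeomorphism $g$ of $U\times(E\oplus H)$ such that:
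\begin{enumerate}
\item $g(x,0)=(h(x),k(x),\nu(x))$, where $\nu:U\to H$ is Lipschitz and $\|\nu\|\le\eps$;
\item $g(x,y)=(x,y)$ whenever $\|y\|\ge2r$;
\item $g$ changes the first coordinate by at most $3\lambda$ in the metric $d_U$.
\end{enumerate}
The constants depend only on $L,\lambda,r,\eps$, and the Lipschitz constant of $k$.
\end{lemma}
\begin{proof}
Let $n=\lceil20\lambda\rceil$. Replace the homotopy by the one that is affine in $t$ between the maps $h_{i/n}$. By~\eqref{eq:gauge}, the new maps $h_t$ take values in $U$ and satisfy $\|\partial_th_t(x)\|\le2\lambda\rho(h_tx)$. In particular, $\rho(h_tx)$ and $\rho(x)$ differ by a factor of at most $\exp(2\lambda)$.

We work in the coordinates $(x,\rho(x)y)$, in the Hilbert space $Z=H\oplus E\oplus H$. Let $\eta=\eps\exp(-2\lambda)$, and set $h_t=h$ for $t\in[1,2]$. For $t\in[0,2]$ and $x\in U$, define
\[
j_t(x)=\bigl(h_tx,\ (t-1)_+\,\rho(hx)k(x),\ \eta(x-h_tx)\bigr).
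\]
The last two components have norms at most $r\rho(h_tx)$ and $\eps\rho(h_tx)$. The map $j_t$ is piecewise affine in $t$. Both $j_t$ and $\partial_tj_t$ are locally Lipschitz in $x$ for the Euclidean metric, and $\|\partial_tj_t(x)\|=O(\rho(x))$.

The linear map $\ell(\xi_1,\xi_2,\xi_3)=\xi_1+\xi_3/\eta$ satisfies $\ell j_t=\id$. For a small $\eps_1>0$, define a vector field on $Z$ by
\[
X_t(\xi)=\Bigl(1-\frac{\|\xi-j_t(x)\|}{\eps_1\rho(x)}\Bigr)_{\!+}\partial_tj_t(x)\quad\text{if }x=\ell\xi\in U,
\]
and $X_t(\xi)=0$ otherwise. It is locally Lipschitz on $\ell^{-1}(U)$ and has norm $O(\rho(\ell\xi))$, so it is Lipschitz on $Z$. It is piecewise continuous in $t$. Its flow from time $0$ to time $2$ is therefore a bi-Lipschitz homeomorphism of $Z$. The curves $t\mapsto j_t(x)$ are trajectories, which gives item~1.

If $\eps_1$ is small enough and $X_t(\xi)\ne0$, then $\rho(\xi_1)\ge\frac23\rho(h_tx)$ and $\|(\xi_2,\xi_3)\|<2r\rho(\xi_1)$. The second inequality gives item~2. By the first, $\xi_1$ moves with $d_U$-speed at most $3\lambda$ for $t\le1$. It does not move afterwards, which gives item~3.

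Finally, on $\{\|y\|<3r\}$ our change of coordinates multiplies local distances by $\rho(x)$, up to a bounded factor. By item~3, the flow changes $\rho(x)$ by a bounded factor. So $g$ is locally bi-Lipschitz in the original coordinates.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\rho$ and $\rho'$ be the gauges of $U$ and $V$. Put $Y=U\times H^3$, where $H^3=H\oplus H\oplus H$, and let $r=\min(1,\lambda)/8$.

\medskip\noindent\textbf{A tube over $V$.}
For $v\in V$ and $w=(w_1,w_2,w_3)$ with $\|w\|<4r$, define
\[
\tau(v,w)=\Bigl(x,\ \frac{v-Fx}{\rho'(Fx)},\ w_2,\ w_3\Bigr),\qquad\text{where }x=Gv+\rho(Gv)w_1 .
\]
By~\eqref{eq:gauge}, $d_U(x,Gv)\le\lambda$, and so $d_V(v,Fx)\le(L+1)\lambda$. Thus $\rho(x)$ is comparable to $\rho(Gv)$, and $\rho'(v)$ is comparable to $\rho'(Fx)$. Also, the image of $\tau$ lies in $\{(x,y):\|y\|\le\beta\}$ for some $\beta=\beta(L,\lambda)\ge1$. The inverse of $\tau$ is given by
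\[
v=Fx+\rho'(Fx)y_1,\qquad w=\Bigl(\frac{x-Gv}{\rho(Gv)},\ y_2,\ y_3\Bigr).
\]
The image of $\tau$ is the open set on which these formulas give $v\in V$ and $\|w\|<4r$. The comparability of the gauges shows that $\tau$ and $\tau^{-1}$ are locally Lipschitz. If $\tau(v_i,w_i)$ converges in $Y$, then $v_i$ converges in $H$ and $\rho'(v_i)$ stays away from $0$. So the limit lies in $V$, and $w_i$ converges as well. Hence the sets $V_a=\tau(\{\|w\|\le a\})$, $a<4r$, are closed, and $\tau$ is a tube.

\medskip\noindent\textbf{A tube over $U$.}
Define $k:U\to H$ by $\tau(Fx,0)=(GFx,k(x),0,0)$. It is Lipschitz and $\|k\|\le\beta$. Apply Lemma~\ref{lem:push} to $GF$, placing $\nu$ in the second summand of $H^3$. We get a bi-Lipschitz homeomorphism $g$ of $Y$, equal to the identity for $\|y\|\ge2\beta$, such that
\[
g(x,0)=(GFx,k(x),\nu(x),0)=\tau(Fx,0,\nu(x),0),\qquad\|\nu\|\le r .
\]
Regard $g$ as a tube of radius $3\beta$ over $U$, with closed subtubes $U_a$. Then $V_{3r}\subset U_{2\beta}$ and $U_0\subset V_r$. Since $g$ and the truncated radial function of $\tau$ are Lipschitz, $U_{2\eps}\subset V_{2r}$ for a small $\eps>0$.

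\medskip\noindent\textbf{Correcting the tube over $V$.}
Apply Lemma~\ref{lem:push} to $FG$ and the map $v\mapsto(0,\nu(Gv))$, now placing the new coordinate in the third summand. For any small $\eps'>0$, we get a bi-Lipschitz homeomorphism $g'$ of $V\times H^3$, equal to the identity for $\|w\|\ge2r$, such that
\[
g'(v,0)=(FGv,0,\nu(Gv),\nu'(v)),\qquad\|\nu'\|\le\eps' .
\]
The closed subtubes $V'_a$ of the tube $\tau g'$ satisfy $V'_a=V_a$ for $a\ge2r$. The points $\tau g'(v,0)$ and $g(Gv,0)$ differ only in the last coordinate, by at most $\eps'$. Choosing $\eps'$ small, and then $\gamma>0$ small, we obtain
\[
V'_\gamma\subset U_\eps,\qquad U_{2\eps}\subset V'_{2r},\qquad V'_{3r}\subset U_{2\beta}.
\]
So the tubes $\tau g'$ and $g$ are interlaced. Lemma~\ref{lem:tubes} gives a bi-Lipschitz bijection $\Gamma:V\times S\to U\times S$. With the maps from Corollary~\ref{cor:stable}, set
\[
\hat f=\Lambda_V^{-1}\circ\Gamma^{-1}\circ\Lambda_U .
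\]
All the constants we have chosen depend only on $L$ and $\lambda$.

\medskip\noindent\textbf{The distance to $F$.}
Suppose that the fibers over $x\in U$ and $v\in V$ meet, say $g(x,y)=\tau g'(v,w)$. Let $v'$ be the first coordinate of $g'(v,w)$. By item~3 of Lemma~\ref{lem:push} and the definition of $\tau$, we have $d_V(v,v')\le3\lambda$ and $d_U(x,Gv')\le4\lambda$. Since $U$ is a length space,
\[
d_V(Fx,v)\le d_V(Fx,FGv')+d_V(FGv',v')+d_V(v',v)\le5\omega_F(\lambda)+4\lambda .
\]
Distinct fibers of one tube are disjoint, so we may sum this bound along the chain given by Lemma~\ref{lem:tubes}. The maps $\Lambda_U$ and $\Lambda_V^{-1}$ contribute at most $\omega_F(\lambda)$ and $\lambda$ more. Hence $d_V(\hat fx,Fx)\le(5n_0+1)(\lambda+\omega_F(\lambda))$.\qed

\subsection{Proof of Theorem~\ref{thm:homeo}}
If $f$ extends to a bi-Lipschitz homeomorphism, take $F$ and $G$ to be this homeomorphism and its inverse.

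Conversely, suppose that the hypotheses hold with a constant $L\ge1$. Let $\rho=\dist(\cdot,A)$ and $\rho'=\dist(\cdot,f(A))$, and let $U$ and $V$ be the corresponding gauged open sets. We have $\rho/L\le\rho'\circ F\le L\rho$, and similarly for $G$. So $F$ and $G$ restrict to $L^2$-Lipschitz maps between $U$ and $V$, and $GF$ and $FG$ are $(L^2,L^2)$-homotopic to the identity. Theorem~\ref{thm:main} gives a bi-Lipschitz homeomorphism $\hat f:U\to V$ at bounded $d_V$-distance from $F$. Extend it by $f$ on $A$. The result is a bijection of $H$.

By~\eqref{eq:gauge}, for $x\in U$ we have $\rho'(\hat fx)=O(\rho(x))$ and $\|\hat fx-Fx\|=O(\rho(x))$. The first bound shows that $\hat f$ is locally Lipschitz on $U$ for the Euclidean metric. The second gives $\|\hat fx-f(a)\|=O(\|x-a\|)$ for all $x\in H$ and $a\in A$. Now consider $x,x'\in H$. If the segment $[x,x']$ misses $A$, use the local bound along it. Otherwise, use the second bound twice with a point $a$ on the segment. Thus $\hat f$ is Lipschitz.

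For $v=\hat fx\in V$, we have $d_U(x,Gv)\le d_U(x,GFx)+L^2d_V(Fx,v)$. So $\hat f^{-1}$ is at bounded $d_U$-distance from $G$, and the same argument shows that it is Lipschitz.\qed

\section{Applications -- compact sets, nets, and approximation}\label{sec:applications}
In this section, we prove Theorems~\ref{thm:sets} and~\ref{thm:approx}. We use a Lipschitz version of Anderson's $Z$-sets~\cite{And67}.

\begin{definition}[Avoidable set]
A closed set $A\subset H$ is \emph{avoidable up to scale} $R\in(0,\infty]$ if there is a Lipschitz map $Z:H\times[0,R)\to H$ with $Z(x,0)=x$ and $\dist(Z(x,t),A)\ge t$.
\end{definition}

\begin{lemma}\label{lem:avoid}
Let $f:A\to A'$ be a bi-Lipschitz bijection between sets that are avoidable up to scale $R$. Suppose that $R=\infty$, or that both $\rho=\dist(\cdot,A)$ and $\rho'=\dist(\cdot,A')$ are bounded. Then $f$ extends to a bi-Lipschitz homeomorphism of $H$.
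\end{lemma}
\begin{proof}
Let $Z$ and $Z'$ be the maps for $A$ and $A'$, with Lipschitz constant $L\ge1$. Choose $c\in(0,1]$ with $c\rho,c\rho'<R$, taking $c=1$ if $R=\infty$. If $F_0$ is a Kirszbraun extension of $f$, then
\begin{equation}\label{eq:terminal}
F(x)=Z'(F_0(x),c\rho(x))
\end{equation}
is a terminal extension of $f$. Define $G$ in the same way for $f^{-1}$, and let $h=GF$. Then $\rho(hx)\ge c^2\rho(x)$ and $\|hx-x\|=O(\rho(x))$. With $\eta=c^2/(2L)$, concatenate the three families
\[
Z\bigl(x,\,t\eta\rho(x)\bigr),\qquad Z\bigl((1-t)x+t\,hx,\ \eta\rho(x)\bigr),\qquad Z\bigl(hx,\,(1-t)\eta\rho(x)\bigr),\qquad t\in[0,1].
\]
These maps are uniformly Lipschitz, fix $A$, and have speed $O(\rho(x))$. The first and third families stay within $c^2\rho(x)/2$ of $x$ and $hx$, respectively. So all three stay at distance at least $\eta\rho(x)$ from $A$. Thus $GF$ is deformable, and by symmetry so is $FG$. Apply Theorem~\ref{thm:homeo}.
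\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
First, let $A$ be boundedly compact. Then so is $f(A)$. By Lemma~\ref{lem:avoid}, it suffices to show that such a set is avoidable at all scales, with an absolute Lipschitz constant.

For integers $k$ and $n\ge0$, let $C_{k,n}$ be the set of all $s\in S$ such that $ts$ is the second component of $J^*(a,t)$ for some
\[
t\in[2^{k-1},2^{k+1}]\quad\text{and}\quad a\in A\ \text{ with }\ \|a\|\le2^k(n+2L_0+3).
\]
This set is compact. An orthonormal sequence tends weakly to $0$, uniformly on compact sets. So we can choose orthonormal vectors $e_{k,n}$ with $|\ip{e_{k,n}}s|\le\frac14$ for all $s\in C_{k,n}$. For $t>0$, let
\[
q(x,t)=\sum_{k,n}\bigl(1-|\log_2t-k|\bigr)_+\bigl(1-\bigl|2^{-k}\|x\|-n\bigr|\bigr)_+\,e_{k,n},\qquad y(x,t)=t\,\frac{q(x,t)}{\|q(x,t)\|},
\]
and let $y(x,0)=0$. The coefficients sum to $1$ and at most four are non-zero, so $\|q\|\ge\frac12$. Near $(x,t)$, they have Lipschitz constant $O(1/t)$. Hence $y$ is Lipschitz, and so is $Z(x,t)=J(x,y(x,t))$.

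Suppose that $a\in A$ and $\|a-Z(x,t)\|\le t$. Then $\|a\|\le\|x\|+(L_0+1)t$. So the second component $ts$ of $J^*(a,t)$ has $s\in C_{k,n}$ whenever the coefficient of $e_{k,n}$ is non-zero. It follows that $\ip ys\le t/2$, and so $\|y-ts\|\ge t$. Since $J^*(Z(x,t),t)=(x,y)$, we get $\|a-Z(x,t)\|\ge t/L_0$. Thus $Z(x,L_0t)$ is the required map.

Next, we show that a $\delta$-separated set $A$ is avoidable up to scale $\delta/3$. Put $Z(x,t)=a+t\sigma((x-a)/t)$ if $\|x-a\|<t$ for some $a\in A$, and $Z(x,t)=x$ otherwise. The map $(y,t)\mapsto t\sigma(y/t)-y$ is Lipschitz on the cone $\|y\|\le t$ and vanishes on its boundary. So $Z$ is Lipschitz, and $\dist(Z(x,t),A)\ge t$.

If $A$ is a net, then $\rho$ is bounded and $f(A)$ is separated. So~\eqref{eq:terminal} defines a terminal extension, and Theorem~\ref{thm:embedding} applies. If $f(A)$ is also a net, then Lemma~\ref{lem:avoid} applies.
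\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We use the standard Lipschitz approximation of a map $\varphi:H\to H$ with $\omega_\varphi(\delta)<\infty$. On a maximal $\delta$-separated set, $\varphi$ is $(2\omega_\varphi(\delta)/\delta)$-Lipschitz. A Kirszbraun extension from this set is within $3\omega_\varphi(\delta)$ of $\varphi$.

Let $\varphi$ be a quasi-isometry. Approximate $\varphi$ and a coarse inverse of $\varphi$ in this way by Lipschitz maps $F$ and $G$. Then $GF$ and $FG$ are at bounded distance from the identity. Apply Theorem~\ref{thm:main} with both gauges equal to $1$ and with straight-line homotopies.

Now let $\varphi$ be a uniform homeomorphism and $\eps>0$. Choose Lipschitz maps $F$ and $G$ within $\eps$ of $\varphi$ and $\varphi^{-1}$. Then $GF$ and $FG$ are within $\lambda=\eps+\omega_\varphi(\eps)+\omega_{\varphi^{-1}}(\eps)$ of the identity, and $\omega_F(\lambda)\le\omega_\varphi(\lambda)+2\eps$. Theorem~\ref{thm:main} gives a bi-Lipschitz homeomorphism within $\eps+C(\lambda+\omega_\varphi(\lambda)+2\eps)$ of $\varphi$. Since $C$ is absolute, this bound tends to $0$ with $\eps$.
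\end{proof}

{\small
\begin{thebibliography}{MMMR18}
\bibitem[ALM21]{ALM21} D.~Azagra, E.~Le Gruyer, and C.~Mudarra. Kirszbraun's theorem via an explicit formula. \emph{Canad. Math. Bull.} 64, 2021.
\bibitem[And67]{And67} R.~D. Anderson. On topological infinite deficiency. \emph{Michigan Math. J.} 14, 1967.
\bibitem[ATV03]{ATV03} P.~Alestalo, D.~A. Trotsenko, and J.~V\"ais\"al\"a. Linear bilipschitz extension property. \emph{Siberian Math. J.} 44, 2003.
\bibitem[AV97]{AV97} P.~Alestalo and J.~V\"ais\"al\"a. Uniform domains of higher order III. \emph{Ann. Acad. Sci. Fenn. Math.} 22, 1997.
\bibitem[BK69]{BK69} D.~Burghelea and N.~H. Kuiper. Hilbert manifolds. \emph{Ann. of Math.} 90, 1969.
\bibitem[BS83]{BS83} Y.~Benyamini and Y.~Sternfeld. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. \emph{Proc. Amer. Math. Soc.} 88:439--445, 1983.
\bibitem[DK26]{DK26} M.~Dymond and V.~Kalu\v{z}a. Extending bilipschitz mappings between separated nets. \emph{Ann. Fenn. Math.} 51:237--260, 2026. See also arXiv:2410.22294.
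\bibitem[EFN17]{EFN17} M.~Elkin, A.~Filtser, and O.~Neiman. Terminal embeddings. \emph{Theoret. Comput. Sci.} 697, 2017.
\bibitem[Fer77]{Fer77} S.~Ferry. The homeomorphism group of a compact Hilbert cube manifold is an ANR. \emph{Ann. of Math.} 106, 1977.
\bibitem[Hen70]{Hen70} D.~W. Henderson. Infinite-dimensional manifolds are open subsets of Hilbert space. \emph{Topology} 9, 1970.
\bibitem[Ive10]{Ive10} D.~Ives. A note on Lipschitz isomorphisms in Hilbert spaces. \emph{Comment. Math. Univ. Carolin.} 51:427--430, 2010.
\bibitem[Kir34]{Kir34} M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.} 22, 1934.
\bibitem[Kle55]{Kle55} V.~L. Klee. Some topological properties of convex sets. \emph{Trans. Amer. Math. Soc.} 78, 1955.
\bibitem[Maz61]{Maz61} B.~Mazur. Stable equivalence of differentiable manifolds. \emph{Bull. Amer. Math. Soc.} 67, 1961.
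\bibitem[MMMR18]{MMMR18} S.~Mahabadi, K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. \emph{STOC}, 2018. arXiv:1811.03591.
\bibitem[Now79]{Now79} B.~Nowak. On the Lipschitzian retraction of the unit ball in infinite-dimensional Banach spaces onto its boundary. \emph{Bull. Acad. Polon. Sci.} 27, 1979.
\bibitem[Pre26a]{Alex26} Compactness and bi-Lipschitz stability of Alexandrov spaces. Preprint, arXiv:2612.29362, 2026.
\bibitem[Pre26b]{Ball26} Bi-Lipschitz homeomorphisms between the unit ball and the unit sphere of classical sequence spaces. Preprint, arXiv:2612.36990, 2026.
\bibitem[Sta65]{Sta65} J.~R. Stallings. On infinite processes leading to differentiability in the complement of a point. In \emph{Differential and Combinatorial Topology}, Princeton University Press, 1965.
\bibitem[Sul79]{Sul79} D.~Sullivan. Hyperbolic geometry and homeomorphisms. In \emph{Geometric Topology}, Academic Press, 1979.
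\bibitem[Val45]{Val45} F.~A. Valentine. A Lipschitz condition preserving extension for a vector function. \emph{Amer. J. Math.} 67, 1945.
\end{thebibliography}
}
\end{document}
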